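# Local Agreement and Global Consensus in the Reduction of Label Ranking to Multiclass Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method LR2MC of Brinker and Hüllermeier predicts a ranking for every set of $k$ labels and returns a complete ranking that matches as many of these predictions as possible. We ask how many it must match when the predictions tend to agree with one another. Suppose that two classifiers sharing half of their labels order these labels identically with probability $\gamma$. We prove a threshold at exactly $\gamma=1/3$. Up to this value, the best ranking may match only about a fraction $1/(k-1)!$ of the predictions. Above it, the worst-case fraction is $\exp(-\Theta(\sqrt{k(1-\gamma)}))$, and Bayes-optimal classifiers attain this rate. Rankings thus behave very differently from functions and graphs, for which agreement $1-\delta$ yields a global object matching a fraction $1-O(\delta)$ of the local ones. We also obtain the dependence on the size of the overlap and on the number of labels.

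**Keywords:** Label ranking · Multiclass classification · Agreement testing · Tournaments

## 1 Introduction

In *label ranking*, instances are mapped to strict total orders of $m$ labels. A common strategy is to learn the order of small label sets separately and to aggregate the results. Pairwise learning [10] uses sets of size two. The framework LR2MC of Brinker and Hüllermeier [2] uses all sets of size $k$, and one of its motivations is that larger sets overlap more, so that the classifiers can correct each other.

The analysis in [2] starts from the errors of the classifiers, which are unknown at prediction time. What can be observed is whether two classifiers agree on the labels they share. This paper asks what such agreement implies: *if the predictions are largely compatible with each other, is there one ranking that is compatible with many of them?* We call the largest fraction of predictions matched by one ranking their *consensus* $A$. It is the value attained by the aggregation step of LR2MC. Whatever the true ranking is, at most a fraction $A$ of the classifiers are right.

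Previous work on questions of this type, known as agreement testing, falls into two groups. For agreement $1-\delta$ close to one, Dinur and Steurer [7] show that local functions are matched exactly by one global function on a fraction $1-O(\delta)$ of the sets. Dinur, Filmus, and Harsha [5] extend this to graphs and hypergraphs, which is the result closest to ours. For low agreement, approximate matching theorems are known for local functions with small overlap [6, 11], and more recently on sparse set systems [4, 15]. In these theorems the global object is unconstrained. Applied to rankings, [5] gives a tournament, which may contain cycles.

We show that transitivity changes the answer. Consider an overlap of $k/2$ labels and agreement probability $\gamma=1-\delta$.

- For $\gamma\le 1/3$, the consensus can be as low as $1/(k-1)!+o(1)$ as $m\to\infty$. A random ranking already achieves $1/k!$.
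- For $\gamma\geq 1/3+\eta$ with fixed $\eta>0$, the worst-case consensus is $\exp(-\Theta(\sqrt{k\delta}))$.
- For given $m\ge100k$ and $\delta$ between $(k/m)^3$ and a small constant, it is $\exp(-\Theta(\min\{\sqrt{k\delta},\,\delta m/k\}))$.

More generally, if the overlap $t$ is a proper divisor of $k$, the threshold is $t/(2k-t)$.

Section 2 fixes notation, and Sect. 3 defines agreement and consensus. Section 4 proves the guarantee on the consensus. Section 5 shows that its rate and its threshold are optimal. Section 6 lists the remaining questions.

## 2 Label Ranking

Let $\mathcal L$ be a set of $m$ labels. A ranking is a strict total order, and $\pi^{(S)}$ is the restriction of a ranking $\pi$ to a set $S$. A *tournament* $T$ orients every pair of labels, where $u\to v$ means that $u$ precedes $v$. Its restrictions are denoted in the same way. Rankings are the transitive tournaments, that is, those without a cyclic triangle. An arc is *backward* with respect to $\pi$ if $\pi$ orders its ends the other way. Its *length* is the distance between the positions of its ends in $\pi$.

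For a fixed instance, the observed ranking follows some probability distribution. A *Bayes-optimal* multiclass classifier for $L\subseteq\mathcal L$ predicts the most probable restriction to $L$.

Random labels and sets are uniform unless stated otherwise. The letters $L,L',L''$ always denote $k$-sets, and $\mathbf P_Z$ refers to a random $L\supseteq Z$. We write $W+i$ for $W\cup\{i\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 3 Agreement and Consensus

### 3.1 Consensus

For one instance, LR2MC produces a *profile* $f=(f_L)_{|L|=k}$, where $f_L$ is a ranking of $L$. Its aggregation rule [2, Eq. (1)] returns a maximizer in

$$A=\max_{\pi}\ \mathbf P_L\big(\pi^{(L)}=f_L\big),$$

where, in this formula, $L$ is a random $k$-set. Averaging over $\pi$ shows that $A\ge 1/k!$. For fixed $k$, approximation algorithms for ranking problems of this kind are studied in [12]. Our concern is the value of the optimum.

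### 3.2 Agreement

Draw a $j$-set $S$ and two independent sets $L,L'\supseteq S$, and put

$$\delta_j=\mathbf P\big(f_L^{(S)}\ne f_{L'}^{(S)}\big).$$

Throughout, the overlap is an integer $t$ with $3\le t\le k/2$, and

$$\delta=\delta_t,\qquad \gamma=1-\delta,\qquad n=\lfloor k/t\rfloor,\qquad \xi=\delta k^2/t^2 .$$

We call $\gamma$ the *agreement* of the profile. Comparing both predictions with an optimal ranking gives $\delta\le 2(1-A)$. We seek the converse.

### 3.3 Discussion

Three difficulties have to be addressed.

- *Low agreement:* Different families of classifiers may follow unrelated global orders. We have to determine when one such family is necessarily large.
- *Cycles:* A tournament that explains the predictions need not be transitive. A $k$-set rarely contains all three labels of a cycle, but far more often contains two of them.
- *Rare matches:* A ranking close to this tournament matches it on few $k$-sets, and these could be just the sets on which $f$ deviates from the tournament. We therefore need a random ranking that has a chance of matching each typical prediction.

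We build on several known ideas. Lemmas 1 and 2 adapt the conditional plurality decoding of [5–7, 11], and Proposition 1(a) is a version of the graph theorem of [5] for our test distribution. Proposition 1(b) combines the three-query argument of [11] with a comparison to the maximum of independent variables, familiar from auction theory [1]. Classifying elements relative to a random sample, as in Lemma 3, goes back to [9]. Lemma 4 is a length-weighted form of the quadratic relation between cyclic triangles and backward arcs due to Fox and Sudakov [8].

## 4 Theoretical Analysis

We pass from the profile to a tournament, from the tournament to a ranking with few long backward arcs, and from this ranking to exact matches.

### 4.1 From Predictions to a Tournament

For a $t$-set $W$, let $D_1(W,i)$ be the probability that the predictions for independent $L,L'\supseteq W+i$ agree on $W$ but not on $W+i$. Let $D_2(W,i,j)$ be the probability that those for independent $L,L'\supseteq W+i+j$ agree on $W+i$ and on $W+j$, but not on $\{i,j\}$. With independent random labels $i,j$, set

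$$D(W)=t\,\mathbf E_iD_1(W,i)+t^2\,\mathbf E_{i,j}D_2(W,i,j).$$

**Lemma 1 (Isolated disagreements).** *It holds that $\mathbf E_W D(W)\le 28\delta$.*

*Proof.* Let $U$ be a random set of size $s\in\{t+1,t+2\}$, and let $L,L'\supseteq U$ be independent. Draw a $t$-set $S\subset U$ and a further set $L''\supseteq S$. Each of $f_L,f_{L'}$ differs from $f_{L''}$ on $S$ with probability $\delta$. A given pair in $U$ lies in $S$ with probability at least $3/10$. Hence $\frac3{10}\delta_s\le2\delta$, and $\delta_s\le7\delta$.

The quantity $D_1$ vanishes for $i\in W$. Otherwise, its event requires $i$ to lie in every pair of $W+i$ on which the predictions differ, which leaves at most two choices of $i$ in that set. Thus $\mathbf ED_1\le 2\delta_{t+1}/(t+1)$. Similarly, $D_2$ vanishes unless $i,j$ are distinct and outside $W$, and its event requires $\{i,j\}$ to be the only differing pair in $W+i+j$. Thus $\mathbf ED_2\le\delta_{t+2}/\binom{t+2}2$. ∎

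**Lemma 2 (Local decoding).** *Let $\rho$ be a ranking of a $t$-set $W$ with $p=\mathbf P_W(f_L^{(W)}=\rho)>0$. There is a tournament $T=T_{W,\rho}$ on $\mathcal L$ such that, for every $r\le t$, a random $r$-set $U$ and a random $L\supseteq W\cup U$ satisfy*

$$\mathbf P\big(f_L^{(W)}=\rho,\ f_L^{(U)}\neq T^{(U)}\big)\le C\,\frac rt\cdot\frac{1-p+D(W)}{p^3}.$$

*Proof.* We begin with a variance bound. Let $|Z|\le t+1$, let $E$ be an event concerning $L\supseteq Z$, and put $a=\mathbf P_Z(E)$, $a_i=\mathbf P_{Z+i}(E)$, and $a_{ij}=\mathbf P_{Z+i+j}(E)$. Generate $L$ by drawing independent labels $u_1,\dots,u_{t-1}$ and then a superset of $Z\cup\{u_1,\dots,u_{t-1}\}$. By symmetry, the conditional probability of $E$ is $a_i$ given $u_\alpha=i$, and $a_{ij}$ given $(u_\alpha,u_\beta)=(i,j)$. The variables $a_{u_\alpha}-a$ and $a_{u_\alpha u_\beta}-a_{u_\alpha}-a_{u_\beta}+a$, for $\alpha<\beta$, are projections of $\mathbf 1_E-a$ onto mutually orthogonal subspaces. Therefore

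$$\mathbf E_i(a_i-a)^2\le\frac{Ca(1-a)}t,\qquad \mathbf E_{i,j}(a_{ij}-a_i-a_j+a)^2\le \frac{Ca(1-a)}{t^2}.\tag{1}$$

*Definition of $T$.* Let $\rho_i$ be the most probable value of $f_L^{(W+i)}$ under $\mathbf P_{W+i}$ among the extensions of $\rho$, and let $T$ equal $\rho_i$ on $W+i$. For distinct $i,j\notin W$, let $H_{ij}$ be the event that $f_L$ extends both $\rho_i$ and $\rho_j$. Orient $\{i,j\}$ in the way that is more probable jointly with $H_{ij}$ under $\mathbf P_{W+i+j}$.

*Labels.* Put $\Delta=1-p+D(W)$. Let $p_i$ and $p_{ij}$ be the probabilities of $f_L^{(W)}=\rho$ under $\mathbf P_{W+i}$ and $\mathbf P_{W+i+j}$. Let $E_i$ be the event that $f_L$ extends $\rho$ but not $\rho_i$, and let $e_i$ and $e_{i|j}$ be its probabilities under the same two measures.

Two independent predictions under $\mathbf P_{W+i}$ both extend $\rho$ and differ on $W+i$ with probability at least $p_i^2-p_i(p_i-e_i)$. Hence $p_ie_i\le D_1(W,i)$. Call $i$ *good* if $|p_i-p|\le p/8$ and $e_i\le p/16$, and *bad* otherwise. The first condition alone implies $e_i\le2D_1(W,i)/p$. By (1) and Markov's inequality,

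$$\mathbf P(i\text{ bad})\le \frac{C\Delta}{tp^2},\qquad \mathbf E\big[e_i\mathbf 1_{i\text{ good}}\big]\le\frac{2\Delta}{tp}.\tag{2}$$

*Pairs.* Call a pair of good labels *bad* if one of

$$|p_{ij}-p_i-p_j+p|,\qquad |e_{i|j}-e_i|,\qquad |e_{j|i}-e_j|$$

exceeds $p/8$, and *good* otherwise. Apply (1) with $Z=W$ to the first quantity, and with $Z=W+i$ or $W+j$ to the others. Together with (2), this shows that two random labels form a bad pair with probability at most $C\Delta/(t^2p^3)$.

For a good pair outside $W$,

$$\mathbf P_{W+i+j}(H_{ij})\ge p_{ij}-e_{i|j}-e_{j|i}\ge \tfrac58p-\tfrac38p=\tfrac14p .$$

Let $e'_{ij}$ be the probability that $H_{ij}$ holds and $f_L$ differs from $T$ on $\{i,j\}$. As before, $\mathbf P_{W+i+j}(H_{ij})\,e'_{ij}\le D_2(W,i,j)$. Hence $e'_{ij}\le4D_2(W,i,j)/p$.

*Union bound.* Suppose that $f_L$ extends $\rho$ and differs from $T$ on $U$. Then $U$ contains a bad label, a good label $i$ for which $E_i$ holds, a bad pair, or a good pair for which the event defining $e'_{ij}$ holds. Conditionally on $i\in U$, or on $i,j\in U$, the law of $L$ is $\mathbf P_{W+i}$ or $\mathbf P_{W+i+j}$, respectively. The total probability is thus at most $Cr\Delta/(tp^2)+Cr^2\Delta/(t^2p^3)$. ∎

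**Proposition 1 (Global decoding).** *Let $U$ be a random $r$-subset of a random $L$.*

*(a) For $r=t$, some tournament $T$ satisfies $\mathbf P(f_L^{(U)}\ne T^{(U)})\le C\delta$.*

*(b) If $\gamma\ge\frac1{2n-1}+\eta$ with $\eta>0$, then for $r=\lfloor c\eta^7t\rfloor$ some tournament $T$ satisfies $\mathbf P(f_L^{(U)}=T^{(U)})\ge\eta^4/128$.*

*Proof.* (a) For each $t$-set $W$, let $T_W$ be the tournament of Lemma 2 for the most probable $\rho$, and let $p_W$ be the probability of this $\rho$. Then $\mathbf E(1-p_W)\le\delta$. Draw independent $t$-sets $W,U$, and then $L\supseteq W\cup U$ and $L'\supseteq U$ independently. We use Lemma 2 if $p_W\ge1/2$, and the bound $1\le2(1-p_W)$ otherwise. With Lemma 1, this gives $\mathbf P(f_L^{(U)}\ne T_W^{(U)})\le C\delta$. Replacing $L$ by $L'$ costs at most $\delta$. Since $(U,L')$ is independent of $W$, we can fix a suitable $W$.

(b) Call a ranking $\rho$ of a $t$-set $S$ *popular* if $\mathbf P_S(f_L^{(S)}=\rho)\ge\eta/2$. Let $d(S)$ be the total probability of the popular rankings of $S$. Then $\gamma\le\mathbf E\,d(S)^2+\eta/2$, so that

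$$\mathbf E\,d(S)^2\ge\frac1{2n-1}+\frac\eta2.\tag{3}$$

Draw independent $t$-sets $S_1,\dots,S_n$ and a set $L$ containing their union. Let $I_a$ indicate that $f_L^{(S_a)}$ is popular, and put $N=\sum_aI_a$ and $\omega=\mathbf E I_1I_2$. Since $\mathbf E[I_a\mid S_a]=d(S_a)$,

$$n\,\mathbf E\,d(S)^2=\mathbf E\sum_a d(S_a)I_a\le\mathbf E\max_a d(S_a)+\mathbf E(N-1)_+ .$$

The last term is at most $\sqrt{\mathbf EN(N-1)}\le n\sqrt\omega$. If $Q$ is the quantile function of $d(S)$, then

$$\mathbf E\max_a d(S_a)=n\int_0^1Q(u)u^{n-1}\,du\le\frac n2\Big(\mathbf E\,d(S)^2+\frac1{2n-1}\Big).$$

Consequently $\mathbf E\,d(S)^2\le\frac1{2n-1}+2\sqrt\omega$, and (3) gives $\omega\ge\eta^2/16$.

Now draw an $r$-set $U\subseteq S_2$ and a fresh set $L'\supseteq S_2$. With probability at least $\omega\eta/2\ge\eta^3/32$, we have $I_1=I_2=1$ and $f_{L'}^{(S_2)}=f_L^{(S_2)}$.

Let $\mathcal T(S_1)$ be the list of the at most $2/\eta$ tournaments $T_{S_1,\rho}$ with $\rho$ popular. Given $S_1$, the pair $(U,L)$ is distributed as in Lemma 2. Summing that lemma over the list and using Lemma 1, the probability that $I_1=1$ and no member of the list matches $f_L$ on $U$ is at most $Cr/(t\eta^4)$. This is at most $\eta^3/64$ if $c$ is small.

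Hence, with probability at least $\eta^3/64$, some member of $\mathcal T(S_1)$ matches $f_{L'}$ on $U$. The pair $(U,L')$ is independent of $S_1$. Fixing $S_1$ and taking the best member of its list proves the claim. ∎

### 4.2 From a Tournament to a Ranking

Consider a family of *obstacles*, which are nonempty subsets of size at most three of a ground set. A set is *free* if it contains no obstacle. Given a free set $W$, a set $J$ disjoint from $W$ is *critical* if $W\cup J$ is not free, but $W\cup J'$ is free for every $J'\subsetneq J$.

**Lemma 3 (Critical sets).** *Let the ground set have $N\ge r\ge3$ elements, and let a random $r$-set be free with probability at least $e^{-y}$. Then some free set $W$ has at most $Cy(N/r)^j$ critical $j$-sets for each $j=1,2,3$.*

*Proof.* For $r\le5$, take $W=\emptyset$, since at most a fraction $y$ of the $j$-sets are not free.

Let $r\ge6$, and let $I(a)$ be the probability that a random $a$-set is free. This function is nonincreasing. The interval $[r/2,r]$ contains $\lfloor r/6\rfloor\ge r/12$ consecutive integer steps of length three. Hence there is an $a$ with $r/2\le a\le r-3$ and

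$$I(a)-I(a+3)\le (12y/r)\,I(a).$$

Draw an $a$-set $W$ and a disjoint $j$-set $J$, and put $U=W\cup J$. If $U$ is not free, let $Y$ be the set of elements whose removal makes it free. Otherwise let $Y=\emptyset$. Then $|Y|\le3$, and

$$\mathbf E|Y|=(a+j)\big(I(a+j-1)-I(a+j)\big)\le12y\,I(a).$$

If $W$ is free and $J$ is critical, then $J\subseteq Y$. Given $U$, this inclusion has probability $\binom{|Y|}j/\binom{a+j}j\le|Y|\,j!\,(2/r)^j$. Conditionally on $W$ being free, the number $B_j$ of critical $j$-sets therefore has mean at most $96y(N/r)^j$. Some free $W$ thus satisfies $\sum_{j\le3}B_j(r/N)^j\le288y$. ∎

**Lemma 4 (Sorting by score).** *Let a tournament have $R$ cyclic triangles. If its vertices are sorted by nondecreasing in-degree, the backward arcs have total length at most $2R$.*

*Proof.* Let the in-degrees be $d_1\le\dots\le d_N$. Counting transitive triples by their last vertex gives $R=\binom N3-\sum_i\binom{d_i}2$, as in [13]. Since $\sum_id_i=\sum_i(i-1)$, this reads $2R=\sum_i\big((i-1)^2-d_i^2\big)$.

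The number of backward arcs across the gap after position $j$ is $b_j=\sum_{i\le j}(d_i-i+1)$, and $b_0=b_N=0$. Summation by parts gives

$$2R=\sum_{j<N}b_j\,(1+d_{j+1}-d_j)\ge\sum_{j<N}b_j .$$

The last sum is the total length. ∎

**Proposition 2 (Nearly transitive tournaments).** *Suppose that $T$ is transitive on a random $\lfloor k/2\rfloor$-set with probability at least $e^{-y}$. Then there are a ranking $\pi_0$, a set $B$ of at most $Cym/k$ labels, and a set $F$ of at most $Cy(m/k)^2$ pairs with the following property. The backward arcs that avoid $B$ and are not in $F$ have total length at most $Cy(m/k)^3$.*

We call these the *residual* arcs.

*Proof.* Apply Lemma 3 with the cyclic triangles as obstacles. Let $B$ and $F$ consist of the critical singletons and pairs. The set $W$ is ordered by $T$, and every label outside $W\cup B$ fits into exactly one of the $|W|+1$ slots of this order. Define $\pi_0$ by placing these labels into their slots, sorting each slot as in Lemma 4, and appending $B$.

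Outside $B$, no arc meeting $W$ is backward. A backward arc between different slots forms a cyclic triangle with a separating element of $W$, so it belongs to $F$. Hence all residual arcs lie inside slots. Adding two labels of one slot to $W$ preserves transitivity, so every cyclic triangle inside a slot is critical. Lemmas 3 and 4 now bound the total length. ∎

### 4.3 From Approximate to Exact Matches

Choose real numbers $z_v$, $v\in\mathcal L$, that increase strictly along $\pi_0$, and let $\operatorname{diam}z$ be their range. Let $\zeta_v$ be independent with density $\varphi(u)=(1+|u|)^{-3}$. Let $\pi$ be the random ranking obtained by sorting the values $z_v+\zeta_v$. The function $\chi(g)=\min\{g^{-1/2},4g^{-2}\}$ is decreasing and integrable on $(0,\infty)$. Define

$$\Psi(L)=\sum_{u,v\in L,\ u\ne v}\chi(|z_u-z_v|),\qquad M(L)=\sum_{\text{residual arcs }uv\text{ in }L}|z_u-z_v|,$$

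where the first sum is over ordered pairs.

**Lemma 5 (Random rounding).** *Fix $L$ and $X\subsetneq L$. Suppose that every pair in $L\setminus X$ on which $f_L$ and $\pi_0$ differ is a residual arc. Then*

$$-\ln\mathbf P\big(\pi^{(L)}=f_L\big)\le2\Psi(L)+6M(L)+|X|\ln\!\big(k\,(1+\Psi(L))^2(1+\operatorname{diam}z)^3\big).$$

*Proof.* Write $f_L=(v_1,\dots,v_k)$. We define a reference sequence $w_1\le\dots\le w_k$. The positions of labels outside $X$ receive the values $z_v$, $v\in L\setminus X$, in increasing order. Each remaining position copies the value of the closest such position to its left, or of the first such position if there is none to its left.

Since $\varphi(u-a)\ge\varphi(u-b)(1+|a-b|)^{-3}$, a comparison of densities gives

$$\mathbf P\big(\pi^{(L)}=f_L\big)\ge\mathbf P\big(w_1+\zeta_{v_1}<\dots<w_k+\zeta_{v_k}\big)\prod_i(1+|z_{v_i}-w_i|)^{-3}.\tag{4}$$

Sort the values $z_{v_i}$, $v_i\notin X$, by adjacent swaps, with one swap per inverted pair. Swapping $u$ and $v$ changes the sequence by $2|z_u-z_v|$ in $\ell_1$-norm. Hence $\sum_{v_i\notin X}|z_{v_i}-w_i|\le2M(L)$, and the product in (4) is at least $e^{-6M(L)}(1+\operatorname{diam}z)^{-3|X|}$.

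Let $g_i$ be the distance from $w_i$ to the nearest different value $z_u$ with $u\in L$. The event on the right of (4) holds if $|\zeta_{v_i}|<g_i/2$ for all $i$ and the noise variables increase within each run of equal values $w_i$. Given the first condition, the second has probability $1/s!\ge k^{-(s-1)}$ for a run of size $s$, and hence at least $k^{-|X|}$ overall. Finally,

$$-\ln\mathbf P(|\zeta|<g/2)=\ln\Big(1+\frac1{g+g^2/4}\Big)\le2\ln(1+\chi(g)).$$

These terms sum to at most $2\Psi(L)$ over the labels outside $X$. Each label of $X$ contributes at most $2\ln(1+\Psi(L))$. ∎

**Theorem 1 (Consensus bound).** *For every $\eta>0$ there is a constant $C_\eta$ such that every profile with $\gamma\ge\frac1{2n-1}+\eta$ satisfies*

$$\ln\frac1A\le C_\eta\Big(\min\Big\{\sqrt{k\xi},\ \frac{\xi m}k\Big\}+\xi\ln k\Big).$$

*Moreover, there is an absolute constant $c_1>0$ such that $\xi\le c_1$ implies $\ln(1/A)\le C\min\{\sqrt{k\xi},\ \xi m/k\}$.*

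*Proof.* Denote the minimum by $\mu$. The letter $K$ denotes constants that depend only on $\eta$ and may change between occurrences. In Case I below, they are absolute. We first construct

- a ranking $\pi_0$ with residual arcs of total length $\Lambda\le K\xi(m/k)^3$, and
- a family $\mathcal G$ containing a fraction at least $1/K$ of the $k$-sets, such that each $L\in\mathcal G$ satisfies the hypothesis of Lemma 5 with a set $X_L$ of size at most $K\xi$.

*Case I: $\xi\le c_1$.* Take $T$ from Proposition 1(a). A given pair of $L$ lies in $U$ with probability $\frac{t(t-1)}{k(k-1)}$, so $\mathbf P(f_L\ne T^{(L)})\le C\xi$. As $f_L$ is transitive, Proposition 2 applies with $y=C\xi$ when $c_1$ is small. Let $\mathcal G$ consist of the sets $L$ with $f_L=T^{(L)}$ that contain no label of $B$ and no pair of $F$. Their fraction is at least $1-C\xi\ge1/2$, and we can take $X_L=\emptyset$.

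*Case II: $\xi>c_1$.* We may assume $\xi\le k/K_0$ for a sufficiently large $K_0=K_0(\eta)$, because otherwise $A\ge1/k!$ proves the theorem. The constants in the following construction do not depend on $K_0$.

There are a tournament $T$ and an integer $r$ with $\max\{3,t/K\}\le r\le t$ such that $\theta=\mathbf P(f_L^{(U)}=T^{(U)})$, for $|U|=r$, satisfies

$$\theta\ge1/K,\qquad 1-\theta\le K\delta.$$

If $\delta$ is below a suitable absolute constant, this is Proposition 1(a). Otherwise it follows from Proposition 1(b). In that case $t^2=\delta k^2/\xi\ge\delta K_0k$, which ensures $r\ge3$.

Let $\theta_L$ be the same probability conditionally on $L$. By Markov's inequality for $1-\theta_L$, a fraction at least $\theta/2$ of the sets satisfy $\theta_L\ge\theta/(2-\theta)$. For them, $\ln(1/\theta_L)\le2(1-\theta)/\theta\le K\delta$. Call this family $\mathcal G'$.

For $L\in\mathcal G'$, apply Lemma 3 on the ground set $L$, with the pairs on which $f_L$ and $T$ differ as obstacles. The union $X'_L$ of the critical singletons and pairs meets every obstacle, and

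$$|X_L'|\le K\delta(k/r)^2\le K\xi\le k/8 .$$

Thus $T$ equals $f_L$ on $L\setminus X_L'$ and is transitive there. A random $\lfloor k/2\rfloor$-subset of $L$ avoids $X'_L$ with probability at least $3^{-|X'_L|}$. Since $\xi>c_1$, Proposition 2 applies with $y=\ln(2/\theta)+K\xi\le K\xi$.

A random $L$ contains on average at most $K\xi$ labels of $B$ and pairs of $F$. By Markov's inequality, with a larger $K$, at least half of the sets in $\mathcal G'$ contain at most $K\xi$ of them. Let $\mathcal G$ be this subfamily. Obtain $X_L$ from $X'_L$ by adding these labels and the ends of these pairs. Then $|X_L|\le K\xi<k$, which completes the construction.

*Small $\mu$.* In both cases $\xi\le k$, so $\xi\le\mu$. Suppose that $\mu\le c_2$ for a small absolute constant $c_2\le c_1$. Then Case I applies. For every $\ell>0$, there are at most $m\ell$ arcs of length at most $\ell$, and at most $\Lambda/\ell$ longer residual arcs. The number of residual arcs is thus at most $\min\{\Lambda,2\sqrt{m\Lambda}\}$. A random $L$ contains one with probability at most $(k/m)^2$ times this number, which is at most $C\mu$. All other sets in $\mathcal G$ are matched by $\pi_0$. Hence $1-A\le C\mu\le1/2$, and the claim follows.

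*Large $\mu$.* Suppose that $\mu>c_2$. We choose $z$ such that $\mathbf E[\Psi(L)+M(L)]\le K\mu$.

If $\mu=\sqrt{k\xi}$, space the labels evenly at distance $1/\ell$, where $\ell=m\sqrt{\xi/k^3}$. Then

$$\mathbf E\Psi\le\frac{2k^2}m\sum_{d\ge1}\chi(d/\ell)\le\frac{2k^2\ell}m\int_0^\infty\chi\le C\mu,\qquad \mathbf EM\le\frac{k^2\Lambda}{m^2\ell}\le K\mu .$$

Otherwise $\mu=\xi m/k$ and $m<\sqrt{k^3/\xi}$. Give the gap between two consecutive labels width $1$ if a residual arc spans it, and width $k$ if not. Then $\mathbf EM\le(k/m)^2\Lambda\le K\mu$. There are at most $\Lambda$ unit gaps, so the pairs separated only by unit gaps contribute at most $2(k/m)^2\Lambda\sum_{d\ge1}\chi(d)\le K\mu$ to $\mathbf E\Psi$. The other pairs contribute at most $k^2\chi(k)\le4\le K\mu$.

By Markov's inequality, at least half of $\mathcal G$ satisfies $\Psi(L)+M(L)\le K\mu$. For these sets, Lemma 5 gives $\mathbf P(\pi^{(L)}=f_L)\ge e^{-K\mu}$ in Case I. In Case II, we have $\mu\le k$, and both choices of $z$ satisfy $\operatorname{diam}z\le Ck^3$. The probability is then at least $e^{-K(\mu+\xi\ln k)}$.

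Finally, $A$ is at least the average of $\mathbf P(\pi^{(L)}=f_L)$ over all $L$. Averaging loses a factor of at most $K$, which is absorbed because $\mu>c_2$. ∎

## 5 Tightness

### 5.1 The Rate

The main term in Theorem 1 is attained even if every classifier has learned its own subproblem perfectly.

**Theorem 2 (Bayes-optimal classifiers).** *Let $m\ge100k$ and $2(k/m)^3\le\xi_0\le k$. There is a distribution on rankings whose Bayes-optimal profile is unique and satisfies*

$$\xi\le\xi_0,\qquad\ln\frac1A\ge c\min\Big\{\sqrt{k\xi_0},\ \frac{\xi_0m}k\Big\}.$$

*Proof.* Put

$$\xi_1=\min\{\xi_0,10^{-6}k\},\quad h=\Big\lceil\frac{5m}k\sqrt{\xi_1/k}\,\Big\rceil,\quad\kappa=\frac{hk}m,\quad b=\Big\lfloor\frac{\xi_1}{2\kappa^3}\Big\rfloor .$$

Then $\xi_1\ge2(k/m)^3$ and

$$5\sqrt{\xi_1/k}\le\kappa\le\max\big\{k/m,\ 10\sqrt{\xi_1/k}\big\}\le1/100 .\tag{5}$$

It follows that $\kappa^3\le\xi_1/2$, that $b\ge\xi_1/(4\kappa^3)$, and that $3hb\le3m/50\le m/16$.

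*The distribution.* Take $b$ disjoint groups, each consisting of three blocks $P,Q,R$ of $h$ labels. The groups appear in a fixed order, followed by the remaining labels in a fixed order. The order inside each block is also fixed. Each group independently arranges its blocks as $PQR$, $QRP$, or $RPQ$, with probabilities $0.4$, $0.3$, and $0.3$. The pairwise majority tournament $T$ has $P\to Q\to R\to P$ in each group.

By independence, the most probable restriction to $L$ is found group by group. It follows $T$ if $L$ meets at most two blocks of the group, and it is $PQR$ if $L$ meets all three.

*Agreement.* If $f_L^{(S)}\ne T^{(S)}$, then in some group $S$ meets both $P$ and $R$, and $L$ meets $Q$. This has probability at most $bh^3t^2k/m^3$. Hence $\delta\le2bh^3t^2k/m^3$, and $\xi\le2b\kappa^3\le\xi_0$.

*Consensus.* Fix a ranking $\pi$. Each group has $h^3$ cyclic triangles, and each arc between its blocks lies in $h$ of them. At least $h^2$ of these arcs are therefore backward. Say that a group *fails* if its intersection with $L$ consists exactly of the ends of such an arc. A failure implies $f_L\ne\pi^{(L)}$. Let $a$ be the probability that no group fails.

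Reveal the intersections of $L$ with the groups one at a time. They contain more than $k/2$ labels in total with probability at most $2^k16^{-k/2}=2^{-k}$. As long as at most $k/2$ labels of $L$ have been revealed, the rest is a uniform $k'$-subset of $m'$ labels, with $k/2\le k'\le k$ and $m/2\le m'\le m$. The next group then fails with probability at least

$$h^2\,\frac{k'(k'-1)}{m'(m'-1)}\Big(1-\frac{3hk'}{m'}\Big)\ge\frac{\kappa^2}6(1-6\kappa)\ge\frac{\kappa^2}{12}.$$

With $\beta=b\kappa^2/12\le k$, we obtain

$$a\le e^{-\beta}+2^{-k},\qquad 1-a\ge\beta\,(a-2^{-k}).$$

The second inequality follows by summing over the first group that fails.

If $\beta\ge2$, the first inequality gives $a\le2^{1-\beta}\le2^{-\beta/2}$. If $\beta<2$, the second gives $a\le1/2$ or $1-a\ge\beta/4$. In all cases $\ln(1/a)\ge\beta/4$. As $\pi$ was arbitrary,

$$\ln\frac1A\ge\frac{b\kappa^2}{48}\ge\frac{\xi_1}{192\kappa}.$$

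The claim follows from (5) and $\xi_1\ge10^{-6}\xi_0$. ∎

Within the range of both theorems, the bounds match up to constants if $\xi_0\le c_1$. They also match if $\xi_0\le k/\ln^2k$ and $m\ge k\ln k$, since the logarithmic term of Theorem 1 is then dominated.

### 5.2 The Threshold

The next profile lets one distinguished label select a global order. This is the min-hash device [3], and examples of this type are known for direct product tests [6]. Theorem 1 shows that its agreement is exactly the critical value when $t$ divides $k$, because then $t/(2k-t)=1/(2n-1)$.

**Theorem 3 (Agreement without consensus).** *There is a profile with*

$$\gamma\ge\frac t{2k-t},\qquad A\le\frac1{(k-1)!}+k^2\sqrt{\frac{\ln m}m}.$$

*Proof.* Identify the labels with $1,\dots,m$, and draw independent uniform numbers $y_{v,w}\in[0,1]$ for $v<w$. Let $f_L$ start with $v=\min L$ and sort the other labels $w$ by $y_{v,w}$.

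If the minimum of $L\cup L'$ lies in $S$, both predictions use the same $v$ and agree on $S$. By symmetry, this event has probability $\mathbf E\big[t/|L\cup L'|\big]\ge t/(2k-t)$.

For a fixed $\pi$, consider the fraction of sets $L$ for which $\pi$ and $f_L$ agree on $L\setminus\{\min L\}$. Its mean is $1/(k-1)!$, and changing one $y_{v,w}$ changes it by at most $(k/m)^2$. McDiarmid's inequality [14] states that a function of independent variables with difference bounds $c_i$ exceeds its mean by $s$ with probability at most $\exp(-2s^2/\sum c_i^2)$. For $s=k^2\sqrt{\ln m/m}$, this is at most $m^{-4m}$. A union bound over the $m!$ rankings completes the proof. ∎

### 5.3 Half Overlap

**Corollary 1 (Threshold and rate).** *Let $k=2t$. Let $A^*(k,\gamma_0)$ be the infimum of $A$ over all $m\ge k$ and all profiles with agreement at least $\gamma_0$. Then*

$$\frac1{k!}\le A^*(k,\gamma_0)\le\frac1{(k-1)!}\qquad\text{for }\gamma_0\le\tfrac13,$$

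$$c\sqrt{k(1-\gamma_0)}\le\ln\frac1{A^*(k,\gamma_0)}\le C_\eta\sqrt{k(1-\gamma_0)}\qquad\text{for }\tfrac13+\eta\le\gamma_0<1 .$$

*Proof.* The first line follows from Theorem 3 as $m\to\infty$. For the second, note that $\xi=4\delta\le4$, so that $\xi\ln k\le2\sqrt{k\xi}$. Now apply Theorem 1, and apply Theorem 2 with $\xi_0=4(1-\gamma_0)$ and large $m$. ∎

**Corollary 2 (Estimating the aggregation loss).** *Let $k=2t$. Every profile satisfies*

$$\frac\delta2\le1-A\le C\,\frac mk\,\delta ,$$

*and the factor $m/k$ is optimal up to a constant for all $m\ge100k$.*

*Proof.* The left inequality was noted in Sect. 3.2. The right one follows from the last statement of Theorem 1 if $4\delta\le c_1$, and is trivial otherwise. Theorem 2 with $\xi_0=2(k/m)^3$ gives a profile with $\delta\le(k/m)^3/2$ and $1-A\ge c(k/m)^2$. ∎

These results describe how the meaning of agreement depends on the granularity $k$:

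- If both $k$ and $m/k$ tend to infinity, Bayes-optimal classifiers can agree with probability tending to one while almost all of them are wrong, whichever ranking is observed.
- For a small fixed bound on the disagreement and large $m/k$, the worst-case value of $\ln(1/A)$ has order $\min\{\sqrt k,\,m/k\}$. It peaks at $k\approx m^{2/3}$.
- If $k$ is proportional to $m$, the disagreement determines the optimal aggregation loss $1-A$ up to a constant factor. This includes $k\approx m/2$, where the error correction bound of [2] is largest.

## 6 Conclusion and Future Research

We asked whether classifiers that agree on their shared labels must admit a common ranking. For an overlap of one half, a consensus far above chance is guaranteed exactly when the agreement exceeds $1/3$. Even then, the guaranteed fraction decays like $\exp(-\Theta(\sqrt{k\delta}))$. For small $\delta$ this loss is due to transitivity alone, since a tournament matches all but a fraction $O(\delta)$ of the predictions.

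The results concern exact matches, which is the criterion that LR2MC optimizes. They describe growth rates in $k$ and $m$, and the constants are not intended for the small values of $k$ used in experiments.

Two questions remain. If $t$ does not divide $k$, our bounds place the threshold between $t/(2k-t)$ and $1/(2\lfloor k/t\rfloor-1)$, and overlaps above $k/2$ are not covered. We have also not determined the exact rate in the range where the term $\xi\ln k$ dominates the bound of Theorem 1.
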